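# A Short Proof of the Regret Bound for Monotone Price Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller who may move prices in only one direction must learn the best price without passing it. Salem, Gupta and Kamble showed that this restriction costs little when revenue is smooth and strongly concave: under noisy bandit feedback, their algorithm Adaptive Lagged Gradient Descent has regret $O((\log T)^2\sqrt T)$ over $T$ periods.

We give a short, self-contained proof of their theorem, for the same algorithm, parameters and assumptions. A packing argument shows that every lag size after the first is used for a bounded number of rounds. This replaces both the convergence analysis of gradient descent and the phase-by-phase regret accounting of the original proof. It also improves the bound to $O(\sqrt{T\log T})$, which is the exact order of the algorithm's regret.

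## 1 Introduction

Learning a demand curve requires trying different prices, and customers may find it unfair when those prices swing up and down. Salem, Gupta and Kamble [1] therefore asked how well a seller can do when the price sequence must be monotone. Their main result [1, Theorem 3] is that, for smooth and strongly concave revenue observed with noise, Adaptive Lagged Gradient Descent has regret $O((\log T)^2\sqrt T)$. Regret of order $\sqrt T$ is unavoidable even without monotonicity [3].

The algorithm keeps an iterate $x$ and a lag $\delta$, and estimates the slope of the objective on $[x-\delta,x]$. It jumps forward if the slope is steep compared with $\delta$, and shrinks $\delta$ otherwise. The analysis in [1] consists of seven claims. The first three show that the estimates are accurate and the jumps are safe. The last four, which make up most of the proof, establish exponential convergence of the iterates, bound the regret from jumps and from lag changes by separate sums of inverse squared gradients, and balance early phases against late ones.

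Our contribution is to replace these four claims by a count. Once the lag has shrunk to $\delta$, the optimum is at most $K\delta$ away, for a constant $K$. The intervals $[x-\delta,x]$ examined with this lag do not overlap and do not pass the optimum, so *there are at most $K$ of them*. Each takes $O(\delta^{-4}\log T)$ samples. It follows that the $s$th period after the first shrink has regret $O(\sqrt{(\log T)/s})$, and summing over $s$ finishes the proof. Table 1 compares the two arguments.

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 contains the algorithm, the theorem and its proof, and Section 5 lists some remaining questions.

| Task | Proof in [1] | This paper |
|---|---|---|
| Accurate estimates | Lemma 2, Claim 1 | Claim 1 |
| Monotonicity, no overshooting | Claims 2, 3 | Claim 2 |
| Exponential convergence | Claim 4 | not needed |
| Regret from jumps and lag changes | Claims 5, 6 | one packing argument (Claim 3) |
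| Total regret | Claim 7 | $\sum_{s\le T}s^{-1/2}\le 2\sqrt T$ |
| **Bound** | $O((\log T)^2\sqrt T)$ | $O(\sqrt{T\log T})$ |

Table 1: Two analyses of Adaptive Lagged Gradient Descent.

## 2 Related Work

**Lagged gradient descent.** The algorithm is due to [1], as are the ideas behind our Claims 1 and 2: an upward-biased secant estimate, and a step taken from the lagged point. The observation that a shrink certifies closeness to the optimum also appears there, within Claims 5 and 6. We prove everything we use. The journal version [2] treats several groups of customers, and relaxes strong convexity to convexity together with the Polyak–Łojasiewicz (PL) inequality. Our proof covers that relaxation in one dimension (Remark 2). The claim-by-claim comparison above is with [1] only, and we know of no shorter earlier proof of its theorem.

**Other monotone bandit problems.** Chen [4] and Jia, Li and Ravi [5] showed that the optimal monotone regret for Lipschitz unimodal objectives is $\tilde\Theta(T^{3/4})$. Jia, Li and Ravi [6] later found the optimal rates for parametric demand families. These results do not give a $\tilde O(\sqrt T)$ bound for the class considered here.

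**Derivative-free optimization.** Our count resembles the analysis of direct search, where an unsuccessful step certifies a small gradient [7] and the successful steps at each step size are counted through the decrease they produce [8]. Here monotonicity lets us count by length alone. Bounding regret through the time spent at each level of accuracy is a standard device in the bandit literature; see, for example, Agarwal et al. [9].

## 3 Problem Formulation and Preliminaries

**Problem Formulation.** Prices lie in $\mathcal P=[p_{\min},p_{\max}]$, an interval of length $D$. The unknown cost $f$ is the negative of revenue. It is $\alpha$-strongly convex and $\beta$-smooth for known $0<\alpha\le\beta$, meaning that
$$\frac\alpha2(y-x)^2\;\le\; f(y)-f(x)-f'(x)(y-x)\;\le\;\frac\beta2(y-x)^2\qquad\text{for all }x,y\in\mathcal P. \tag{1}$$
Its minimizer $x^*$ lies in $(p_{\min},p_{\max})$, so $f'(x^*)=0$.

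In period $t$ the seller posts a price $z_t\in\mathcal P$, subject to $z_1\le z_2\le\cdots\le z_T$, and observes $f(z_t)+\varepsilon_t$. The noise variables are independent, have mean zero, and each has support of diameter at most $1$. The regret is $\mathbb E[R_T]$, where
$$R_T=\sum_{t=1}^T\big(f(z_t)-f(x^*)\big).$$
As in [1], asymptotic statements refer to $T\to\infty$ with $f$ fixed.

**Preliminaries.** We need two consequences of (1). Taking $x=x^*$ gives
$$f(z)-f(x^*)\le\frac\beta2(z-x^*)^2\qquad\text{for } z\in\mathcal P. \tag{2}$$
Adding (1) for the pairs $(u,x^*)$ and $(x^*,u)$, and dividing by $x^*-u$, gives
$$\alpha(x^*-u)\le -f'(u)\le\beta(x^*-u)\qquad\text{for } p_{\min}\le u< x^*. \tag{3}$$

The only outside result we use is Hoeffding's inequality [10]. It says that the average of $n$ independent mean-zero variables, each with support of diameter at most $1$, exceeds $a$ in absolute value with probability at most $2e^{-2na^2}$.

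## 4 Adaptive Lag Sizes in the Noisy Case

The algorithm has four parameters: an initial lag $\delta_1$, a shrinking factor $q$, a threshold $\gamma$ and a failure probability $p$. Write $\bar f(z)$ for the average of the latest batch of samples at $z$, and set
$$\xi=1-q,\qquad n(d)=\left\lceil\frac{32\log(2/p)}{\alpha^2d^4}\right\rceil,\qquad S(u,d)=\frac{\bar f(u+d)-\bar f(u)}{d}+\frac{\alpha d}{4}.$$
Algorithm 1 is Algorithm 3 of [1], with its two nested loops written as one. We call each pass through the loop a *round*.

> **Algorithm 1: Adaptive Lagged Gradient Descent [1]**
>
> Set $\delta\leftarrow\delta_1$ and $x\leftarrow p_{\min}+\delta_1$. Repeat the following, stopping as soon as $T$ samples have been taken.
>
> 1. Let $u\leftarrow x-\delta$ be the lagged point.
> 2. Take $n(\xi\delta)$ samples at $u$, then $n(\xi\delta)$ samples at $u+\xi\delta=x-q\delta$. Let $g\leftarrow S(u,\xi\delta)$.
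> 3. If $-g<(2+\gamma)\beta\delta$, **shrink**: set $\delta\leftarrow q\delta$.
> 4. Otherwise **jump**: take $n(\delta)$ samples at $x$, let $h\leftarrow S(u,\delta)$, and set $x\leftarrow u-h/\beta$.

Inaccurate estimates could lead the algorithm to request a price outside $\mathcal P$ or below the previous price. In that case we hold the previous price for all remaining periods. The proof shows that this has probability at most $pT$, and any other convention that keeps prices in $\mathcal P$ gives the same bound.

**Theorem 1.** *With $\delta_1=1/\log T$, $\gamma=1+1/\log T$, $p=T^{-2}$ and any fixed $q\in(0,1)$, Algorithm 1 has regret $O(\sqrt{T\log T})$.*

*More generally, let $p,q\in(0,1)$, $\gamma\ge1$ and $0<\delta_1\le\min\{1,\,x^*-p_{\min}\}$, and put*
$$K=\frac{(3+\gamma)\beta}{q\alpha},\qquad N=3+\frac{96\log(2/p)}{\alpha^2\xi^4}.$$
*Then*
$$\mathbb E[R_T]\;\le\;\frac{\beta D^3N}{2\delta_1^5}\;+\;\beta K^2\sqrt{\frac{KNT}{1-q^4}}\;+\;\frac{\beta D^2}{2}\,pT^2. \tag{4}$$

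The three terms come from the initial lag, from all later lags, and from the event that some estimate is inaccurate. Claim 1 below is the only probabilistic step. Claim 2 shows that a jump is long but safe, and Claim 3 counts the rounds.

**Proof of Theorem 1.** We prove (4) and then substitute the parameters.

**Claim 1 (accuracy).** *With probability at least $1-pT$, in every round, the estimates $g$ and $h$ (when computed) lie in $[f'(u),\,f'(u)+\beta\delta]$.*

*Proof of Claim 1.* Suppose a batch of size $n(d)$ starts in period $t$, and condition on the history before $t$. By Hoeffding's inequality, the batch average errs by more than $\alpha d^2/8$ with probability at most $2\exp(-n(d)\alpha^2d^4/32)\le p$. By a union bound over $t$, with probability at least $1-pT$ this happens to no completed batch.

Both averages in each estimate $S(u,d)$ then err by at most $\alpha d^2/8$. This includes the average at $u$ that is reused in $h$, since $\xi\delta<\delta$. Hence $S(u,d)$ exceeds the secant slope $(f(u+d)-f(u))/d$ by an amount in $[0,\alpha d/2]$. By (1), the secant slope exceeds $f'(u)$ by an amount in $[0,\beta d/2]$. The claim follows because $\alpha\le\beta$ and $d\le\delta$. $\square$

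From now on, assume that the event of Claim 1 holds.

**Claim 2 (safe jumps).** *Every jump moves $x$ to a point $x^+$ with $x+\delta\le x^+\le x^*$. The requested prices are non-decreasing and lie in $[p_{\min},x^*]$.*

*Proof of Claim 2.* Initially $x\le x^*$, so by induction we may assume this before the jump. Claim 1 and (3) give $-h\le-f'(u)\le\beta(x^*-u)$, and therefore
$$x^+=u-h/\beta\le x^*.$$
Claim 1 and the jump condition give $-h\ge-g-\beta\delta\ge(1+\gamma)\beta\delta\ge2\beta\delta$, and therefore
$$x^+\ge u+2\delta=x+\delta.$$
Prices start at $p_{\min}$. Within a round they are non-decreasing and at most $x$. A round that shrinks ends at $x-q\delta$, where the next round begins. A round that jumps ends at $x$, and the next round begins at $x^+-\delta\ge x$. $\square$

**Claim 3 (packing).** *Each lag $\delta<\delta_1$ is used in at most $K$ rounds, and their prices lie in $[x^*-K\delta,x^*]$. The lag $\delta_1$ is used in at most $D/\delta_1$ rounds.*

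*Proof of Claim 3.* Consider the round that shrank the lag from $\delta/q$ to $\delta$. By (3), Claim 1 and the shrink condition, its lagged point $u$ satisfies
$$\alpha(x^*-u)\le-f'(u)\le-g+\beta\delta/q<(3+\gamma)\beta\delta/q=\alpha K\delta .$$
By Claim 2, the intervals $[x-\delta,x]$ of the rounds with lag $\delta$ have disjoint interiors and lie in $[u,x^*]\subseteq[x^*-K\delta,x^*]$. Each has length $\delta$, so there are at most $K$ of them. For the lag $\delta_1$, the same count applies inside $\mathcal P$. $\square$

It remains to add up the regret. A round with lag $\delta\le1$ lasts at most $3n(\xi\delta)\le N/\delta^4$ periods. So the lag $\delta_1$ is used for at most $DN/\delta_1^5$ periods, each with regret at most $\beta D^2/2$ by (2). This is the first term of (4).

Number the remaining periods $s=1,2,\dots$. If period $s$ has lag $\delta$, then periods $1,\dots,s$ have lags among $\delta,\delta/q,\delta/q^2,\dots$, and Claim 3 gives
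$$s\le\frac{KN}{\delta^4}\,(1+q^4+q^8+\cdots)=\frac{KN}{(1-q^4)\,\delta^4}.$$
By (2) and Claim 3, the regret in this period is at most
$$\frac\beta2K^2\delta^2\le\frac\beta2K^2\sqrt{\frac{KN}{(1-q^4)\,s}}.$$
Since $\sum_{s\le T}s^{-1/2}\le2\sqrt T$, these periods contribute at most the second term of (4).

The event of Claim 1 fails with probability at most $pT$, and $R_T\le T\beta D^2/2$ always. This gives the third term and proves (4).

Finally, take $\delta_1=1/\log T$, $\gamma=1+1/\log T$ and $p=T^{-2}$. The condition on $\delta_1$ holds for all large $T$, because $x^*>p_{\min}$. (Claims 2–7 of [1] likewise assume $p_{\min}+\delta_1<x^*$.) We have $K=O(1)$ and $N=O(\log T)$, so the three terms of (4) are $O((\log T)^6)$, $O(\sqrt{T\log T})$ and $O(1)$. $\blacksquare$

The following two remarks are not needed for the theorem.

**Remark 1 (tightness).** With the parameters of [1], the regret of Algorithm 1 is also $\Omega(\sqrt{T\log T})$. Work on the event of Claim 1, and let $\delta$ be the last lag used. Either $\delta=1/\log T$, or a round with lag $\delta/q$ was completed and so $n(\xi\delta/q)\le T$. In both cases $\delta^2=\Omega(\sqrt{(\log T)/T})$. At least two thirds of all samples are taken in step 2, at prices at most $x^*-q\delta$. By (1), $R_T\ge\alpha q^2\delta^2T/3=\Omega(\sqrt{T\log T})$.

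**Remark 2 (the PL inequality).** Beyond convexity and smoothness, the proof of Theorem 1 uses only the left inequality of (3), which also implies $\alpha\le\beta$. Suppose that $f$ is convex and $\beta$-smooth, with leftmost minimizer $x^*\in(p_{\min},p_{\max})$, and that $F=f-f(x^*)$ satisfies $(f')^2\ge2\alpha F$, as in [2]. To the left of $x^*$ we have $(\sqrt F)'\le-\sqrt{\alpha/2}$, so $\sqrt{F(u)}\ge\sqrt{\alpha/2}\,(x^*-u)$. Hence $-f'(u)\ge\sqrt{2\alpha F(u)}\ge\alpha(x^*-u)$, and Theorem 1 holds unchanged.

## 5 Conclusion and Open Questions

The guarantee for Adaptive Lagged Gradient Descent rests on two facts. A shrink leaves the optimum within a bounded number of lag lengths, and a jump covers at least one lag length without passing the optimum. Together they determine the order of the algorithm's regret, with no convergence rate needed.

By Remark 1, removing the remaining factor $\sqrt{\log T}$ requires changing the algorithm or its parameters. Letting $p$ depend on the lag is a natural candidate, which we have not analyzed here. We also leave open whether packing can shorten the multi-group analysis of [2]. Finally, the optimal monotone regret for smooth convex functions without the PL inequality is listed as open in [2]. Our argument does not settle it, because in that class a small slope no longer bounds the distance to the optimum.
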